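\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sobolev Approximation by Orthogonal Laplace Eigenfunctions:\\
A Sharp $3/2$ Barrier and a $C^1$ Domain That Breaks It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural operators on general domains are often built on orthonormal bases of
Laplace eigenfunctions. A recent complexity bound of Hao rests on the claim
that $N$ such functions approximate an $H^s$-ball on a Lipschitz domain in
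$\R^d$ with error $\mathcal{O}(N^{-s/d})$. We ask how much of this claim can be
achieved when the boundary condition, local or not, and the selection of
eigenfunctions are completely free. If the boundary is smooth near a single
point, we prove that any $N$ orthogonal eigenfunctions leave an error of at
least $cN^{-3/2}$ on one of two fixed smooth functions. On the ball, the best
possible exponent is exactly $\min\{s/d,3/2\}$. If the boundary is only
$C^{1,\alpha}$ near a point, for some $\alpha>0$, the exponent $s/d$ is still
out of reach for every $s>3d/2$. The obstruction can disappear at $\alpha=0$:
we construct arbitrarily small $C^1$ perturbations of the disc on which $N$
suitably chosen orthogonal eigenfunctions achieve $N^{-s/2+o(1)}$, for every
$s$. Roughening a domain can therefore improve the exponent by an arbitrarily
large factor. For operator learning, the barrier implies that an orthogonal
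eigenfunction decoder on a smooth or polyhedral domain needs
$\Omega(\varepsilon^{-2/3})$ outputs even for a smoothing linear operator of
rank two.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} neural operators, Sobolev spaces, Laplace
eigenfunctions, lower bounds, self-adjoint extensions, boundary regularity

\section{Introduction}
An encode--process--decode neural operator has the form
\begin{equation}\label{eq:model}
\mathcal{G}_\theta(f)=\sum_{j=1}^M
g_{j,\theta}\big(\ip{f}{\phi_1},\dots,\ip{f}{\phi_N}\big)\,\psi_j .
\end{equation}
On a torus, Fourier modes are the natural choice for $\phi_k$ and $\psi_j$. On
other domains it is common to use eigenfunctions of the Laplacian
\citep{chen2023}. \citet[Theorem 3]{hao2026} makes this choice in order to
derive a parameter count $\mathcal{O}(\varepsilon^{-d/s})$ for Lipschitz
operators between Sobolev spaces. The exponent comes from the estimate
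\begin{equation}\label{eq:claim}
\|f-P_Nf\|_{L^2(D)}\le CN^{-s/d}\|f\|_{H^s(D)},
\end{equation}
where $D\subset\R^d$ is a bounded Lipschitz domain and $P_N$ projects onto $N$
orthonormal eigenfunctions. The same estimate is used for the decoder. No
boundary condition is specified.

For the classical boundary conditions, with eigenfunctions in their natural
order, the status of \eqref{eq:claim} is well understood. The Laplace eigenbasis
is optimal for $s=1$ \citep{aflalo2015}. On smooth domains, however, the spectral
and Sobolev scales separate at $s=1/2$ for Dirichlet conditions and at $s=3/2$
for Neumann conditions \citep{fujiwara1967}. The resulting saturation has been
studied closely on intervals and cubes, where hyperbolic-cross orderings
recover part of the loss \citep{iserles2008,adcock2010}. A related result that
does not depend on the ordering is due to \citet{steinerberger2023}, who show
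that many Dirichlet eigenfunctions must have nonzero mean.

These results concern one boundary condition at a time. For $d\ge2$ the
Laplacian has an infinite-dimensional family of self-adjoint realizations, and
any of them, in any order, might satisfy \eqref{eq:claim}. General lower bounds
for linear decoders \citep{lanthaler2022} cannot exclude this, because the
Kolmogorov widths of the $H^s$-ball do decay like $N^{-s/d}$. Nor is the
eigenvalue equation an obstacle by itself: plane waves restricted from a larger
torus attain that rate, although they are not orthogonal on $D$
\citep{adcock2019}. We study the best rate over \emph{all} orthogonal families
of eigenfunctions. Our contributions are:

\begin{enumerate}
\item \textbf{A barrier for all boundary conditions and all orderings.} One
smooth piece of boundary limits the exponent to $3/2$. One $C^{1,\alpha}$ piece
limits it to $(s+3\alpha/2)/(d+\alpha)$, which is below $s/d$ exactly when
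$s>3d/2$ (Theorem~\ref{thm:lower}).
\item \textbf{Sharpness of the barrier.} On the ball, a reordering of the
Neumann basis attains the exponent $\min\{s/d,3/2\}$ (Theorem~\ref{thm:ball}).
\item \textbf{A domain without the barrier.} On an explicit planar $C^1$
domain, the best exponent is $s/d$ for every $s$ (Theorem~\ref{thm:rough}).
\end{enumerate}

Section~\ref{sec:operators} translates these results into bounds for
\eqref{eq:model}. They hold for arbitrary maps $g_{j,\theta}$. They are therefore
independent of the cost of those maps, which for general Lipschitz operators can
itself be exponential \citep{lanthaler2026}.

\section{Sobolev Spaces and Eigenfunction Widths}
We first define the quantity to be estimated, and then give two tools for
producing orthogonal eigenfunctions.

\subsection{Problem Setup}
Throughout, $D\subset\R^d$ is a bounded Lipschitz domain and $s\ge1$ is an
integer. Scalars are complex, and inner products are linear in the first
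argument. Unmarked norms and distances of functions are those of $L^2(D)$. We
write $A\lesssim B$ for $A\le CB$, with $C$ depending only on fixed data such as
$D$ and $s$.

An \emph{eigenfunction} is a nonzero $\phi\in L^2(D)$ with
$-\Delta\phi=\lambda\phi$ in $D$ for some $\lambda\in\R$. We impose no boundary
condition and no sign on $\lambda$. An \emph{eigensystem} is a finite
orthonormal family of eigenfunctions. Define
\[
e_N(s,D):=\inf_V\ \sup_{\|f\|_{H^s(D)}\le1}\dist(f,V),
\]
where $V$ runs over spans of eigensystems with at most $N$ elements. The
classical lower bound for Kolmogorov widths of Sobolev balls gives
\begin{equation}\label{eq:kolmogorov}
e_N(s,D)\gtrsim N^{-s/d}.
\end{equation}
Any version of \eqref{eq:claim} would imply the reverse inequality.

\subsection{Completion and Orthogonalization}
It will be useful to enlarge $L^2(D)$ to
$\mathcal{H}=L^2(D)\oplus\mathcal{E}$, where $\mathcal{E}$ is an auxiliary
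finite-dimensional Hilbert space. Write $u_D$ for the first component of
$u\in\mathcal{H}$. A pair $(u,u')\in\mathcal{H}^2$ is \emph{admissible} if
$-\Delta u_D=u'_D$ as distributions in $D$. Its auxiliary components are
unrestricted. A space of pairs is \emph{symmetric} if the form
\[
\omega\big((u,u'),(v,v')\big):=\ip{u'}{v}-\ip{u}{v'}
\]
vanishes on it. The next lemma is a version of von Neumann's extension
argument, and the use of a larger space goes back to Naimark; see
\citet{akhiezer1993}.

\begin{lemma}[Completion]\label{lem:complete}
Let $\mathcal{L}$ be a finite-dimensional symmetric space of admissible pairs.
There are orthonormal vectors $\phi_k\in\mathcal{H}$, whose closed span contains
$L^2(D)$, and real numbers $\lambda_k$, such that each $(\phi_k,\lambda_k\phi_k)$
is admissible and
\begin{gather}
\ip{u'-\lambda_ku}{\phi_k}=0\qquad\text{for all }(u,u')\in\mathcal{L},
\label{eq:test}\\
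\#\{k:\lambda_k\le\Lambda\}\le C_D\Lambda^{d/2}+\dim\mathcal{E}+\dim\mathcal{L}
\qquad(\Lambda\ge1).\label{eq:count}
\end{gather}
Moreover, every eigensystem extends to an orthonormal basis of $L^2(D)$
consisting of eigenfunctions.
\end{lemma}

\begin{proof}
Let $A_0$ be the Dirichlet Laplacian, extended by zero on $\mathcal{E}$ and
identified with its graph. Put $S=\{p\in A_0:\omega(p,\mathcal{L})=0\}$ and
$A=S+\mathcal{L}$. Then $A$ is symmetric and consists of admissible pairs. Since
$A_0$ is self-adjoint, a pair is $\omega$-orthogonal to $A_0$ exactly when it
lies in $A_0$. Hence $S$ has codimension
$r=\dim\mathcal{L}-\dim(\mathcal{L}\cap A_0)$ in $A_0$. It also has codimension
$r$ in $A$, because $\mathcal{L}\cap A_0\subset S$.

On a symmetric space, the maps $(u,u')\mapsto u'\pm iu$ are isometries. They map
$A_0$ onto $\mathcal{H}$, so by the codimension count they map $A$ onto
$\mathcal{H}$. Thus $u'+iu\mapsto u'-iu$, for $(u,u')\in A$, defines a unitary
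operator $\mathcal{C}$. It differs from $I-2i(A_0+i)^{-1}$ by an operator of
finite rank. So $\mathcal{C}-I$ is compact, and $\mathcal{C}$ has an orthonormal
eigenbasis.

An eigenvector with eigenvalue $1$ comes from a pair $(0,u')$. It is orthogonal
to $L^2(D)$, and we discard it. Every other eigenvector $\phi_k$ satisfies
$(\phi_k,\lambda_k\phi_k)\in A$ for a real $\lambda_k$, which gives
\eqref{eq:test}. The span of $n$ such pairs with $\lambda_k\le\Lambda$ meets $S$
in dimension at least $n-r$, and there $\ip{A_0u}{u}\le\Lambda\|u\|^2$. The
min--max principle and Weyl's bound give \eqref{eq:count}.

For the last claim, take $\mathcal{E}=0$ and let $\mathcal{L}$ be spanned by the
pairs $(\phi,\lambda\phi)$ of the given eigensystem. Its members are then
eigenvectors of $\mathcal{C}$ and can be included in the basis.
\end{proof}

For $d\ge2$, the auxiliary space can afterwards be removed at no cost.

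\begin{lemma}[Orthogonalization]\label{lem:orth}
Let $d\ge2$, and let $\psi_1,\dots,\psi_N\in L^2(D)$ satisfy
$-\Delta\psi_j=\lambda_j\psi_j$ with $\lambda_j\in\R$. If their Gram matrix is
at most $I$, then
\[
e_N(s,D)^2\le\sup_{\|f\|_{H^s}\le1}
\Big(\|f\|^2-\sum_{j=1}^N|\ip{f}{\psi_j}|^2\Big).
\]
\end{lemma}

\begin{proof}
By scaling and passing to a limit, we may assume that the Gram matrix is
strictly less than $I$. Choose linearly independent $b_j\in\mathbb{C}^N$ with
$\ip{b_j}{b_k}=\delta_{jk}-\ip{\psi_j}{\psi_k}$.

The harmonic functions form an infinite-dimensional subspace of $L^2(D)$. In it,
choose an orthonormal family $h_i^{(n)}$, with $1\le i\le N$ and $n\ge1$, that is
orthogonal to all Dirichlet eigenfunctions with eigenvalue among the
$\lambda_j$. With $A_0$ the Dirichlet Laplacian, set
\[
H_j^{(n)}b=\sum_i b(i)\big(h_i^{(n)}+\lambda_j(A_0-\lambda_j)^{-1}h_i^{(n)}\big),
\qquad b\in\mathbb{C}^N.
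\]
These functions solve $-\Delta u=\lambda_ju$. As $n\to\infty$, the $h_i^{(n)}$
tend weakly to zero, so the resolvent terms tend to zero in norm.

For $j=1,\dots,N$ in turn, choose $b_j^{(n)}\to b_j$ so that
$\psi_j+H_j^{(n)}b_j^{(n)}$ is orthogonal to its predecessors. This is possible
for large $n$. Indeed, the conditions form a linear system that converges to
$\ip{b}{b_k}=-\ip{\psi_j}{\psi_k}$, $k<j$, which has full rank and is solved by
$b_j$. The norms of these functions tend to $1$. After normalization we obtain
eigensystems that converge weakly to $(\psi_j)$. Their inner products with $f$
converge uniformly over the $H^s$-ball, which is compact in $L^2(D)$.
\end{proof}

\section{Lower Bounds near a Regular Boundary Point}
We now show that a small regular piece of boundary constrains every eigensystem.

\begin{theorem}[The $3/2$ barrier]\label{thm:lower}
\leavevmode
\begin{enumerate}
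\item[(a)] Suppose that $\partial D$ is $C^\infty$ near some point. There are
real functions $f_0,f_1\in C^\infty(\overline D)$ and $c>0$ such that the span
$V$ of any eigensystem with at most $N$ elements satisfies
\[
N^{-1}\dist(f_0,V)+\dist(f_1,V)\ge cN^{-3/2}.
\]
In particular, $e_N(s,D)\gtrsim N^{-3/2}$ for every $s$.
\item[(b)] Suppose that $d\ge2$ and that $\partial D$ is $C^{1,\alpha}$ near
some point, where $0<\alpha\le1$. Then
\[
e_N(s,D)\ge N^{-\frac{s+3\alpha/2}{d+\alpha}-o(1)}.
\]
\end{enumerate}
\end{theorem}

The proof uses waves that leave the boundary in the normal direction. If $V$
approximates smooth functions with the same boundary data as these waves, then
it must approximate the waves too, and there are too many of them. The following
lemma makes the implication quantitative. For $\tau\ge1$ and $K\ge2\tau$, write
\[
\mathcal{I}=\tau\mathbb{Z}\cap[K,2K],\qquad \zeta=\zeta_k=k+i\tau .
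\]

\begin{lemma}\label{lem:waves}
Let $Q$ be the orthogonal projection onto the complement of an eigensystem. Let
$k\mapsto g_k$ be a $C^1$ map from $[K,2K]$ to $H^2(D)$, and let
$w_k-g_k\in H_0^2(D)$ for $k\in\mathcal{I}$. Then, with an absolute constant,
\[
\sum_{k\in\mathcal{I}}\|Qw_k\|^2\lesssim\frac1{K^2\tau^2}
\Big(\sum_{k\in\mathcal{I}}\|(\Delta+\zeta^2)w_k\|^2
+\sup_g\big(\|\Delta g\|^2+K^4\|Qg\|^2\big)\Big),
\]
where $g$ ranges over the functions $g_k$ and $K\partial_kg_k$, $k\in[K,2K]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:complete}, the range of $Q$ has an orthonormal basis of
eigenfunctions. Let $\phi$ be one of them, with eigenvalue $\lambda$. Since
$\ip{(\Delta+\lambda)u}{\phi}=0$ for $u\in H^2_0(D)$,
\begin{equation}\label{eq:identity}
(\lambda-\zeta^2)\ip{w_k}{\phi}
=\ip{\Delta g_k}{\phi}+\lambda\ip{g_k}{\phi}-\ip{(\Delta+\zeta^2)w_k}{\phi}.
\end{equation}
The numbers $\zeta_k^2$, $k\in\mathcal{I}$, have imaginary parts at least
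$2K\tau$, real parts at least $2K\tau$ apart, and moduli at most $5K^2$. Hence,
uniformly in $\lambda\in\R$,
\[
\sum_{k\in\mathcal{I}}\frac1{|\lambda-\zeta^2|^2}\lesssim\frac1{K^2\tau^2},
\qquad
\sum_{k\in\mathcal{I}}\frac{\lambda^2}{|\lambda-\zeta^2|^2}
\lesssim\frac K\tau+\frac{K^4}{K^2\tau^2}\lesssim\frac{K^4}{K^2\tau^2}.
\]
Divide \eqref{eq:identity} by $\lambda-\zeta^2$, square, and sum over $k$. For
$G(k)=\ip{g_k}{\phi}$ and for $G(k)=\ip{\Delta g_k}{\phi}$, use
\[
\sup_{[K,2K]}|G|^2\lesssim K^{-1}\int_K^{2K}\big(|G|^2+K^2|G'|^2\big)\,dk .
\]
Summing over $\phi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $y$ be the signed distance to $\partial D$, positive in $D$. Let
$a\in C_c^\infty(\R^d)$ be real, equal to $1$ near the given point, and supported
in a chart of smooth normal coordinates. Put
\[
f_0=a,\qquad f_1=ya,\qquad w_k=ae^{i\zeta y},\qquad g_k=f_0+i\zeta f_1 .
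\]
The difference $w_k-g_k$ is $y^2$ times a smooth function supported in the
chart, so it lies in $H_0^2(D)$. Since $|\nabla y|=1$,
\[
(\Delta+\zeta^2)w_k
=\big(i\zeta(2\nabla a\cdot\nabla y+a\Delta y)+\Delta a\big)e^{i\zeta y}.
\]
Thus $\|(\Delta+\zeta^2)w_k\|^2\lesssim K^2/\tau$, while
$\|w_k\|^2\gtrsim1/\tau$, with constants independent of $K$ and $\tau$.

The functions $e^{iky}$, $k\in\mathcal{I}$, are orthogonal on every interval of
length $2\pi/\tau$. Therefore
\[
\Big\|\sum_kc_kw_k\Big\|^2
\lesssim\int_0^\infty e^{-2\tau y}\Big|\sum_kc_ke^{iky}\Big|^2dy
\lesssim\frac1\tau\sum_k|c_k|^2 .
\]
By duality, $\sum_k\|(I-Q)w_k\|^2\lesssim N/\tau$. Lemma~\ref{lem:waves},
multiplied by $\tau^2$, now gives
\[
cK-C\tau N\le C\big(K\tau^{-2}+1+K^2\|Qf_0\|^2+K^4\|Qf_1\|^2\big).
\]
Fix $\tau$ large, and then take $K=C_1N$ with $C_1$ large. It follows that
$K^{-2}\|Qf_0\|^2+\|Qf_1\|^2\gtrsim K^{-3}$.
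\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
The distance function need not be smooth now, so we use many narrow beams. Fix a
small $\delta>0$ and put
\[
R=K^{-\frac{1+\delta}{1+\alpha}},\qquad \ell=K^{-\delta}R,\qquad\tau=K^\delta .
\]
For small $\delta$ we have $KR\ge K^{5\delta}$ and $\tau R\le1$. Given a large
$N$, define $K$ by $N=R^{1-d}K^{1-2\delta}$. Let $V$ be the span of an
eigensystem with at most $N$ elements, and let $\varepsilon$ be its error on the
unit ball of $H^s(D)$.

Choose $\asymp R^{1-d}$ points $p$, at least $10R$ apart, in a fixed compact part
of the $C^{1,\alpha}$ patch. At each $p$ use tangent and inner normal coordinates
$(x',y)$. In a ball of fixed radius $10r_0$ about $p$, we have
$D=\{y>h(x')\}$, where $|h(x')|\le C|x'|^{1+\alpha}\le|x'|/100$.

\emph{Step 1: beams.}
Fix a nonzero $b\in C_c^\infty(\{|\eta|<1\}\subset\R^{d-1})$ and set
\[
W(x',y)=\int b(\eta)\,e^{i\eta\cdot x'/\ell+iy\rho(\eta)}\,d\eta,\qquad
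\rho(\eta)=\zeta\sqrt{1-|\eta|^2/(\zeta\ell)^2}.
\]
Then $(\Delta+\zeta^2)W=0$. The function $\rho-\zeta$ and its
$\eta$-derivatives are $\mathcal{O}(1/(K\ell^2))$. Also
$\operatorname{Im}\rho\in[\tau/2,2\tau]$, because $\rho$ is real for real $\zeta$
and $\partial_\zeta\rho=1+o(1)$. Integration by parts in $\eta$ gives, for all
fixed $j,n\ge0$ and for $y\ge-R$,
\begin{equation}\label{eq:beam}
|\nabla^jW|\lesssim K^je^{-\tau y/2}
\Big(1+\frac{|x'|}{\ell+|y|/(K\ell)}\Big)^{-n}.
\end{equation}

Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$. Define
$\vartheta=\chi(|x'|/(R+y))\chi(y/r_0)$ for $y>-R$, and $\vartheta=0$ otherwise.
On $\overline D\cap\operatorname{supp}\vartheta$ we have $R+y\ge R/2$. So
$\vartheta$ is smooth on $\overline D$, with $j$th derivatives
$\mathcal{O}(R^{-j})$. On $\partial D\cap\operatorname{supp}\vartheta$ we have
\[
|x'|\le3R,\qquad |y|\le\sigma:=C'R^{1+\alpha}=C'K^{-1-\delta}.
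\]
Put $w_{p,k}=\vartheta W$. Wherever a derivative of $\vartheta$ is nonzero,
either $|x'|\ge R+y$ or $y\ge r_0$. By \eqref{eq:beam},
$(\Delta+\zeta^2)w_{p,k}$ is therefore smaller than every power of $K$.
Plancherel's theorem on the slices $\sigma<y<1/\tau$, together with
\eqref{eq:beam}, gives
\begin{equation}\label{eq:mass}
\|w_{p,k}\|^2\gtrsim\ell^{d-1}/\tau .
\end{equation}

\emph{Step 2: matching the boundary data.}
Let $W_1=W(x',0)+y\,\partial_yW(x',0)$, and put
\[
g_k=g'+g'',\qquad g'=\vartheta\chi(y/R)W_1,\qquad
g''=\vartheta\chi(y/(2\sigma))(W-W_1).
\]
Then $w_{p,k}-g_k$ vanishes for $|y|\le2\sigma$, so it belongs to
$C_c^\infty(D)$. Apply Plancherel's theorem in $x'$, and use
$|e^{iy\rho}-1-iy\rho|\lesssim K^2y^2$ on the support of $g''$. Since
$\sigma\le K^{-1}\le\ell\le R$, we obtain
\[
\|g'\|_{H^j}^2\lesssim K^2R^3\ell^{d-1-2j},\qquad
\|\Delta g''\|^2+K^4\|g''\|^2\lesssim K^4\sigma\ell^{d-1}.
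\]
The same bounds hold after applying $K\partial_k$. We also have
$\|Qg'\|\le\varepsilon\|g'\|_{H^s}$. For each $p$, Lemma~\ref{lem:waves} and
\eqref{eq:mass} give
\begin{equation}\label{eq:ratio}
\frac{\sum_k\|Qw_{p,k}\|^2}{\sum_k\|w_{p,k}\|^2}
\lesssim\frac{K^{4\delta}}{KR}+K\sigma+(KR)^3\ell^{-2s}\varepsilon^2
=o(1)+(KR)^3\ell^{-2s}\varepsilon^2 .
\end{equation}

\emph{Step 3: counting dimensions.}
By Green's formula,
$(\zeta_k^2-\overline{\zeta_{k'}}^{\,2})\ip{w_{p,k}}{w_{p',k'}}$ equals a
boundary integral, up to an error smaller than every power of $K$. That integral
vanishes if $p\ne p'$. By \eqref{eq:beam} it is $\mathcal{O}(K\ell^{d-1})$ if
$p=p'$. Since
\[
\zeta_k^2-\overline{\zeta_{k'}}^{\,2}=(k+k')(k-k'+2i\tau),
\]
the Gram matrix of all the beams has row sums, and hence norm,
$\mathcal{O}(\ell^{d-1}\tau^{-1}\log K)$. If the ratio in \eqref{eq:ratio} were
at most $1/2$ for every $p$, we would get
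\[
R^{1-d}\,\frac K\tau\,\frac{\ell^{d-1}}\tau
\lesssim\sum_{p,k}\|(I-Q)w_{p,k}\|^2
\lesssim N\,\frac{\ell^{d-1}}\tau\log K .
\]
For large $N$ this contradicts the choice of $K$.

\emph{Conclusion.}
We have shown that $\varepsilon\gtrsim\ell^s(KR)^{-3/2}$. Up to factors
$K^{\mathcal{O}(\delta)}$, the right side is $R^{s+3\alpha/2}$, and $N$ is
$R^{-(d+\alpha)}$. Since $\delta$ is arbitrarily small, the claim follows.
\end{proof}

\section{A Matching Upper Bound on the Ball}
Both the exponent $3/2$ and the threshold $s=3d/2$ are exact. The ordering that
shows this is a spherical analogue of the hyperbolic crosses of
\citet{adcock2010}.

\begin{theorem}[Sharp rate on the ball]\label{thm:ball}
Let $B$ be the unit ball of $\R^d$. If $s\ne3d/2$, then
\[
e_N(s,B)\asymp N^{-\min\{s/d,\,3/2\}} .
\]
If $s=3d/2$, then $N^{-3/2}\lesssim e_N(s,B)\lesssim(N/\log N)^{-3/2}$ for
$N\ge2$. The upper bounds are attained by a reordering of the Neumann eigenbasis.
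\end{theorem}

\begin{proof}
The lower bounds are \eqref{eq:kolmogorov} and Theorem~\ref{thm:lower}(a). For
$s=1$ the natural order gives the upper bound, so let $s\ge2$.

\emph{Step 1: a tail estimate.}
Let $A$ be the Neumann Laplacian, $g\in H^2(B)$ and $k\ge1$. Let $v$ be the
spectral component of $g$ in $(k^2,4k^2]$, and put $u=A^{-1}v$. Green's formula
and the trace inequality
$\|u\|_{L^2(\partial B)}^2\lesssim\|u\|\|u\|_{H^1}$ give
\[
\|v\|^2=\ip{-\Delta g}{u}+\int_{\partial B}\partial_ng\,\bar u
\lesssim\Big(k^{-2}\|g\|_{H^2}
+k^{-3/2}\|g\|_{H^1}^{1/2}\|g\|_{H^2}^{1/2}\Big)\|v\| .
\]
After summing over dyadic bands, the expression in parentheses bounds the whole
component of $g$ above $k^2$.

\emph{Step 2: angular blocks.}
Use the rotation-invariant norms
$\|g\|_{H^r}^2=\sum_{i\le r}\|\nabla^ig\|^2$. Write $f=\sum_{j\ge0}f_j$, where
$f_j$ contains the spherical harmonics of degree $l$ with $2^j\le l+1<2^{j+1}$.
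This sum is orthogonal in every $H^r$. The rotation fields
$x_a\partial_b-x_b\partial_a$ are skew in $H^r$ and bounded from $H^{r+1}$ to
$H^r$. The sum of their squares is $-l(l+d-2)$ in degree $l$. Hence
$\|f_j\|_{H^r}\lesssim2^{-j(s-r)}\|f_j\|_{H^s}$ for integers $0\le r\le s$. By
Step~1, for $k\ge2^j$ the component of $f_j$ above $k^2$ has norm
\[
\lesssim2^{-js}(2^j/k)^{3/2}\|f_j\|_{H^s}.
\]

\emph{Conclusion.}
Given $0<\varepsilon<1/2$, discard the blocks with $2^{-js}<\varepsilon$. In each
remaining block, keep the eigenfunctions with eigenvalue at most $k_j^2$, where
$k_j=2^j(2^{-js}/\varepsilon)^{2/3}$. These sets are nested in $\varepsilon$, and
the error is $\mathcal{O}(\varepsilon)\|f\|_{H^s}$. Each spherical harmonic
contributes $\mathcal{O}(k_j)$ eigenfunctions, by min--max comparison with the
radial case. The total number is
\[
\lesssim\sum_j2^{j(d-1)}k_j
=\varepsilon^{-2/3}\sum_{2^{js}\le1/\varepsilon}2^{j(d-2s/3)} .
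\]
This is of order $\varepsilon^{-d/s}$, $\varepsilon^{-2/3}\log(1/\varepsilon)$ or
$\varepsilon^{-2/3}$, according as $s$ is below, at or above $3d/2$.
\end{proof}

\section{A $C^1$ Domain with the Optimal Exponent}
One might expect the threshold $s=3d/2$ to persist on all Lipschitz domains. It
does not. Fix $0<c_0\le1/8$ and define
\[
\Phi(z)=z+\sum_{l\ge1}\frac{\beta_l}{\xi_l+1}\,z^{\xi_l+1},\qquad
\xi_l=2^{l^2},\qquad\beta_l=\frac{c_0}{l^2}.
\]
On the closed unit disc, $\Phi'$ is continuous and $|\Phi'-1|\le2c_0\le1/4$. So
$\Phi$ maps the disc conformally onto a $C^1$ domain $D_*$, which tends to the
disc in $C^1$ as $c_0\to0$.

\begin{theorem}[No barrier on $D_*$]\label{thm:rough}
For every $s\ge1$,
\[
e_N(s,D_*)=N^{-s/2+o(1)} .
\]
\end{theorem}

The idea is as follows. Green's form $\ip{\Delta f}{g}-\ip{f}{\Delta g}$ vanishes
on the span of an eigensystem, but not on smooth functions. On $D_*$ there are
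harmonic functions that live within distance $1/\xi_l$ of the boundary and still
have sizeable inner products with smooth functions. We use them to pass the
mismatch from one scale to the next, until it is negligible in $L^2$. The chain
of scales is modelled on a Jacobi matrix in the limit-circle case
\citep{akhiezer1965}. Evanescent waves have been used for a different purpose, to
stabilize expansions at a single frequency, by \citet{parolin2023}.

\begin{proof}
By \eqref{eq:kolmogorov}, only the upper bound is needed. Write $D=D_*$. Fix
$0<\delta<1/20$, put $P=4s+20$, and fix an integer $m\ge4P/\delta$. Let $K$ be
large. We shall achieve error $\mathcal{O}(K^{-s})$ with
$\mathcal{O}(K^{2+15\delta})$ eigenfunctions. Uniformly over the scales
$K\le\xi_l\le K^P$,
\begin{equation}\label{eq:scales}
\beta_l^{-1}=K^{o(1)},\qquad \frac{\xi_{l+1}}{\xi_l}=K^{o(1)},\qquad
\frac{\xi_{l-1}}{\xi_l}+\frac{\xi_l}{\xi_{l+1}}=o(\beta_l).
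\end{equation}
We write $A_l(\theta)=1+\sum_{k<l}\beta_ke^{i\xi_k\theta}$. Then $|A_l-1|\le1/4$
and $|A_l'|\le\xi_{l-1}$.

Let $F$ be the span of the functions $e^{i\nu\cdot x}$ with
$\nu\in\mathbb{Z}^2$ and $|\nu|\le K$. Let $\|\cdot\|_F$ be the $\ell^2$ norm of
the coefficients. We have $\overline D\subset(-\pi,\pi)^2$. By Sobolev extension
and Fourier truncation, each element of the unit ball of $H^s(D)$ lies within
$\mathcal{O}(K^{-s})$ of some $f\in F$ with $\|f\|_F\lesssim1$. It suffices to
approximate these functions $f$.

\emph{Step 1: boundary values control derivatives.}
Write $f_y(\theta)=f(\Phi(e^{-y+i\theta}))$ for $y\ge0$. Let $X$ be the space $F$
with the Hilbert norm
\[
\|f\|_X^2=\|f_0\|_{L^2(d\theta)}^2+K^{-2s}\|f\|_F^2 .
\]
We claim that
\begin{equation}\label{eq:markov}
\|\partial_af\|_X\le\mu\|f\|_X\quad(a=1,2),\qquad\text{where }\mu:=K^{1+2\delta}.
\end{equation}

Let $\xi=\xi_l$ be the first scale above $K^{1+\delta}$, and put $\beta=\beta_l$
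and $\Gamma(\theta)=\Phi(e^{i\theta})$. By \eqref{eq:scales}, uniformly in
$\theta$ and $t\in[0,1]$,
\[
\Gamma(\theta+t/\xi)-\Gamma(\theta)=\frac{ie^{i\theta}A_l(\theta)}{\xi}
\Big(t+\frac{\beta}{|A_l(\theta)|}\int_0^te^{i(t'+\varphi)}dt'+o(\beta)\Big),
\]
where $\varphi$ is the argument of $e^{i\xi\theta}/A_l(\theta)$. Take as new
coordinates the real part of the bracket and $|A_l(\theta)|/\beta$ times its
imaginary part. This affine change has linear part of norm
$\mathcal{O}(\xi/\beta)$. It turns the arc into
\[
t\mapsto\big(t,\ \cos\varphi-\cos(t+\varphi)\big)+o(1).
\]
No nonzero polynomial vanishes on any of the limiting curves, because the cosine
is transcendental. Use compactness in $\varphi$ and in the unit sphere of
polynomials of degree less than $m$. For large $K$, every such polynomial $p$
satisfies
\[
|\nabla p(\Gamma(\theta))|^2
\lesssim(\xi/\beta)^2\int_0^1|p(\Gamma(\theta+t/\xi))|^2dt .
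\]
Apply this to the Taylor polynomial of $f$ at $\Gamma(\theta)$. On the arc, the
remainder is $\lesssim K(K/\xi)^m\|f\|_F\le K^{-s}\|f\|_F$. Integration in
$\theta$ gives $\|(\nabla f)_0\|_{L^2(d\theta)}\lesssim(\xi/\beta)\|f\|_X$. Since
$\xi/\beta=K^{1+\delta+o(1)}$ and $\|\partial_af\|_F\le K\|f\|_F$, this proves
\eqref{eq:markov}.

Iterating \eqref{eq:markov} and summing the Taylor series of $f$ at
$\Gamma(\theta)$ gives
\begin{equation}\label{eq:inside}
\|f_y-f_0\|_{L^2(d\theta)}\le(e^{3\mu y}-1)\|f\|_X,\qquad
\|\partial_\theta f_0\|_{L^2(d\theta)}\le3\mu\|f\|_X .
\end{equation}
Let $L=-\Delta$ on $X$, so that $\|L\|\le2\mu^2$. Define
$\iota:X\to L^2(D)\oplus F$ by $\iota f=f|_D\oplus K^{-s}f$, so that
$\|\iota\|\lesssim K^s$. Define a skew-adjoint operator $\Omega$ on $X$ by
\[
\ip{\Omega f}{g}_X=\ip{\iota Lf}{\iota g}-\ip{\iota f}{\iota Lg}.
\]
The $F$-components cancel on the right. Green's formula and \eqref{eq:markov}
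therefore give $\|\Omega\|\lesssim\mu$.

\emph{Step 2: boundary layers with prescribed inner products.}
Let $K^{1+7\delta}\le\xi_l\le K^P$. We construct linear maps
$\Psi_{l,i}:X\to L^2(D)\oplus F$, for $0\le i\le m$, with the following
properties, where $\Psi_{l,-1}=0$:
\begin{equation}\label{eq:layers}
\begin{gathered}
(\Psi_{l,i}g,\Psi_{l,i-1}g)\text{ is admissible},\qquad
\ip{\Psi_{l,i}g}{\iota f}=\delta_{i0}\ip{g}{f}_X,\\
\|\Psi_{l,i}\|\le K^{o(1)}\xi_l^{1/2-2i}.
\end{gathered}
\end{equation}
Write $\xi=\xi_l$, $\beta=\beta_l$ and $z=e^{-y+i\theta}$. In the coordinates
$(y,\theta)$, the area element of $D$ is $\varrho\,dy\,d\theta$, with
$\varrho=|z\Phi'(z)|^2\le2$, and
$\Delta=\varrho^{-1}(\partial_y^2+\partial_\theta^2)$. Put
$\|u\|_{(\kappa)}=\|e^{\kappa y}u\|_{L^2(dy\,d\theta)}$.

For $g\in X$ with $g_0=\sum_nc_ne^{in\theta}$, consider the harmonic function
$u=\sum_{|n|\le\xi/2}c_nz^{\xi+n}$. Parseval's identity and \eqref{eq:inside}
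give
\[
\|u\|_{(\xi/4)}\lesssim\xi^{-1/2}\|g\|_X,\qquad
\|u(y,\cdot)-z^\xi g_0\|_{L^2(d\theta)}\lesssim\frac\mu\xi\,e^{-\xi y/4}\|g\|_X .
\]
We also have
\[
\big|\varrho-|A_l(\theta)+\beta z^\xi|^2\big|
\lesssim\xi_{l-1}y+e^{-\xi_{l+1}y}.
\]
In $\ip{u}{f}=\iint u\,\overline{f_y}\,\varrho\,dy\,d\theta$, replace $u$, $f_y$
and $\varrho$ by $z^\xi g_0$, $f_0$ and $|A_l+\beta z^\xi|^2$. The total error is
\[
\lesssim\frac1\xi\Big(\frac{\mu+\xi_{l-1}}\xi+\frac\xi{\xi_{l+1}}\Big)
\|g\|_X\|f\|_X=o(\beta/\xi)\,\|g\|_X\|f\|_X .
\]
Now $z^\xi|A_l+\beta z^\xi|^2$ equals $\beta A_le^{-2\xi y}$ plus terms with a
factor $e^{i\xi\theta}$ or $e^{2i\xi\theta}$. One integration by parts in
$\theta$ puts the contribution of those terms within the same error. Hence
\[
\Big\langle\frac{2\xi}\beta u\oplus K^{-s}g,\ \iota f\Big\rangle
=\int A_lg_0\overline{f_0}\,d\theta+K^{-2s}\ip{g}{f}_F+o(1)\|g\|_X\|f\|_X
=:\ip{Gg}{f}_X,
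\]
where $\|G-I\|\le1/4+o(1)$. Let $\Psi_{l,0}$ be the map
$g\mapsto(2\xi/\beta)u\oplus K^{-s}g$, preceded by $G^{-1}$. It satisfies
\eqref{eq:layers}. Its norm is $\mathcal{O}(\xi^{1/2}/\beta)$ even when the first
component is measured in $\|\cdot\|_{(\xi/4)}$.

For the higher layers, we solve $-(\partial_y^2+\partial_\theta^2)u=H$ linearly
in $H$, with
\begin{equation}\label{eq:solve}
\|u\|_{(\kappa/4)}\lesssim\kappa^{-2}\|H\|_{(\kappa)} .
\end{equation}
To do so, define the Fourier modes in $\theta$ by
\[
u_n(y)=\begin{cases}
\displaystyle\int_0^\infty\frac{e^{-|n||y-t|}}{2|n|}\,H_n(t)\,dt,&|n|\ge\kappa/2,\\[3mm]
\displaystyle-\int_0^\infty\frac{\sinh nt}{n}\,H_n(y+t)\,dt,&|n|<\kappa/2,
\end{cases}
\]
where $(\sinh nt)/n$ means $t$ for $n=0$. Young's inequality, with weight
$e^{\kappa y/4}$ in the first case and $e^{\kappa y}$ in the second, gives
\eqref{eq:solve}.

Suppose that $\Psi_{l,i-1}$ has been constructed, with its first component
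controlled in $\|\cdot\|_{(\kappa)}$ for $\kappa=4^{-i}\xi$. Take
$H=\varrho\,(\Psi_{l,i-1}g)_D$. Then $-\Delta u=(\Psi_{l,i-1}g)_D$ in all of $D$,
since the decay as $y\to\infty$ makes the point $\Phi(0)$ removable. By
\eqref{eq:inside} and $\mu=o(\xi)$,
\[
|\ip{u}{f}|\lesssim\xi^{-1/2}\|u\|_{(\kappa/4)}\|f\|_X .
\]
So $\ip{u}{f}=\ip{\tilde g}{f}_X$ for some $\tilde g$ with
$\|\tilde g\|_X\lesssim\xi^{-1/2}\|u\|_{(\kappa/4)}$. Put
$\Psi_{l,i}g=(u\oplus0)-\Psi_{l,0}\tilde g$. This step multiplies the weighted
bound by $\mathcal{O}(\beta^{-1}\xi^{-2})$, and \eqref{eq:layers} follows by
induction.

\emph{Step 3: a Jacobi matrix that links the scales.}
From now on, renumber the scales in $[K^{1+7\delta},K^P]$ as
$\xi_1<\dots<\xi_n=:\Xi$. Then
\[
n\asymp\sqrt{\log K},\qquad\xi_1\le K^{1+8\delta},\qquad\Xi\ge K^{P-1}.
\]
Let $Y=X^n$, with coordinate maps $\pi_j$. Put $\gamma_j=K^{-\delta}\xi_j^{-1/2}$
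and $b=K^\delta\mu$. Write $L=L_++L_-$ for the self-adjoint and skew-adjoint
parts of $L$ in $X$, and set
\[
S_j=\tfrac12\Omega-\Big(\sum_{k>j}\gamma_k^2\Big)L_- .
\]
These operators are skew-adjoint, and $\|S_j\|+\gamma_j^2\|L_+\|\lesssim\mu$.
Define a self-adjoint block tridiagonal operator $J$ on $Y$ by
\[
J_{j,j}=L_+-\frac{b_j}{\gamma_j^2},\qquad
J_{j,j+1}=\frac{b+S_j}{\gamma_j\gamma_{j+1}},\qquad
J_{j+1,j}=\frac{b-S_j}{\gamma_j\gamma_{j+1}},
\]
where $b_j=2b$ for $j<n$ and $b_n=b$. Define $h,q:X\to Y$ by
\[
hf=(\gamma_1f,\dots,\gamma_nf),\qquad
qf=\Big(0,\dots,0,-\frac{\Omega f}{2\gamma_n}\Big).
\]
We have $S_j-S_{j-1}=\gamma_j^2L_-$ and $S_{n-1}=\frac12\Omega-\gamma_n^2L_-$.
Direct multiplication gives
\begin{equation}\label{eq:jacobi}
\pi_jJhf=\pi_j(hLf+qf)\quad(2\le j\le n),\qquad
\ip{qf}{hg}=-\tfrac12\ip{\Omega f}{g}_X .
\end{equation}

For $v=(\gamma_jx_j)_j\in Y$, put
$\mathcal{D}=\|x_1\|_X^2+\sum_{j<n}\|x_{j+1}-x_j\|_X^2$. Then
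$\|x_j\|_X^2\le n\mathcal{D}$ for every $j$, and so
\begin{equation}\label{eq:negative}
\ip{Jv}{v}=-b\mathcal{D}+\mathcal{O}(\mu n^2\mathcal{D})\le-\|x_n\|_X^2 .
\end{equation}
By \eqref{eq:scales}, every block within $m$ places of row $j$ has norm at most
$K^{1+5\delta+o(1)}\xi_j$. Therefore, for $0\le i\le m$,
\begin{equation}\label{eq:powers}
\|\pi_jJ^i\|\le(K^{1+6\delta}\xi_j)^i\le(K^{-\delta}\xi_j^2)^i,\qquad
\|J\|\le K^2\Xi,\qquad\|q\|\le K^2\Xi^{1/2}.
\end{equation}

\emph{Step 4: a symmetric space of admissible pairs.}
Define maps from $Y$ to $L^2(D)\oplus F$ by
\[
T=\sum_j\gamma_j\sum_{i=0}^{m-1}\Psi_{j,i}\pi_jJ^i,\qquad
T'=\sum_j\gamma_j\sum_{i=0}^{m-1}\Psi_{j,i+1}\pi_jJ^i,\qquad
E=\sum_j\gamma_j\Psi_{j,m-1}\pi_jJ^m .
\]
By \eqref{eq:layers}, the pairs $(Tv,TJv-Ev)$ and $(T'v,Tv)$ are admissible, and
$T^*\iota=h$. By \eqref{eq:layers} and \eqref{eq:powers},
\[
\|T\|\le1,\qquad\|E\|\le\Xi^2K^{-\delta m}\le\Xi^{-2},\qquad
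\|T'q\|\le\Xi^{-2}\|q\|\le K^2\Xi^{-3/2}.
\]
The last bound holds because only indices $j>n-m$ contribute to $T'q$.

Append a copy of $Y$ to the auxiliary space, and let
$\widetilde T=T\oplus(I-T^*T)^{1/2}$. This is an isometry, and
$\widetilde T^*\iota=h$. On $Z=X\oplus\ker\pi_1$, define
\[
U(f,v)=\iota f+\widetilde Tv+T'qf,\qquad
U'(f,v)=\iota Lf+\widetilde T(qf+Jv)-Ev .
\]
The pairs $(Up,U'p)$, $p\in Z$, are admissible. If the small terms $T'q$ and $E$
are omitted, then by \eqref{eq:jacobi} the form $\ip{U'(f,v)}{U(g,w)}$ becomes
\[
\ip{\iota Lf}{\iota g}-\tfrac12\ip{\Omega f}{g}_X
+\ip{Jhf}{w}+\ip{Jv}{hg}+\ip{Jv}{w},
\]
which is Hermitian. We have $\|U\|\lesssim K^s$ and $\|U'\|\lesssim K^2\Xi$. The
skew-adjoint operator $\Theta=U^*U'-U'^*U$ therefore satisfies
\[
\|\Theta\|\lesssim\eta^2,\qquad\text{where }\eta:=K^2\Xi^{-1/4}.
\]
Append a copy of $Z$ to the auxiliary space, and set
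\[
\widehat Up=Up\oplus\eta p,\qquad
\widehat U'p=U'p\oplus\Big(-\frac{\Theta p}{2\eta}\Big).
\]
Then $\mathcal{L}=\{(\widehat Up,\widehat U'p):p\in Z\}$ is an exactly symmetric
space of admissible pairs. Both $\mathcal{L}$ and the auxiliary space
$\mathcal{E}=F\oplus Y\oplus Z$ have dimension $\mathcal{O}(nK^2)$. Let $\phi_k$
and $\lambda_k$ be given by Lemma~\ref{lem:complete}.

\emph{Step 5: large positive eigenvalues carry almost no mass.}
Let $f\in X$ and $\lambda>\Lambda:=K^{2+15\delta}$. Put
\[
g=(L-\lambda)^{-1}f,\qquad v=(\lambda-J)^{-1}qg=(\gamma_jx_j)_j .
\]
Then $\|g\|_X\le2\|f\|_X/\lambda$. By \eqref{eq:negative},
\[
\lambda\|v\|^2+\|x_n\|_X^2\le|\ip{qg}{v}|\le C\mu\|g\|_X\|x_n\|_X .
\]
Hence $\|v\|\lesssim\mu\lambda^{-1/2}\|g\|_X\lesssim\|f\|_X/\lambda$.

The first coordinate of $v$ is much smaller. Iterate $\lambda v=Jv+qg$ and use
$\pi_1J^iq=0$ for $i<m$. This gives $\pi_1v=\lambda^{-m}\pi_1J^mv$, so by
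\eqref{eq:powers},
\[
\|\pi_1v\|\le K^{-\delta m}\|v\|\le\Xi^{-4}\|v\| .
\]
Write $v=v'+v''$, where $v''=\pi_1^*\pi_1v$, and let $p=(g,v')\in Z$. Then
$\lambda\|p\|\lesssim\|f\|_X$, and
\[
(U'-\lambda U)p=\iota f-\widetilde T(J-\lambda)v''-Ev'-\lambda T'qg .
\]
Since $\|J\pi_1^*\|\le\lambda$, each of the last three terms is
$\mathcal{O}(\eta)\|f\|_X$. So is the $Z$-component of
$(\widehat U'-\lambda\widehat U)p$. Thus
\[
\|\iota f-(\widehat U'-\lambda\widehat U)p\|\lesssim\eta\|f\|_X .
\]
This residual lies in $\iota X+\widehat UZ+\widehat U'Z$, a space of dimension at
most $K^3$ that does not depend on $\lambda$. Let $\Pi$ be the orthogonal
projection onto it. For $\lambda_k>\Lambda$, take $\lambda=\lambda_k$ and apply
\eqref{eq:test}. This gives
$|\ip{\iota f}{\phi_k}|\lesssim\eta\|f\|_X\|\Pi\phi_k\|$. Since
$\|f\|_X\lesssim K\|f\|_F$ and $\Xi\ge K^{4s+19}$,
\[
\sum_{\lambda_k>\Lambda}|\ip{\iota f}{\phi_k}|^2
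\lesssim\eta^2K^5\|f\|_F^2\le K^{-2s}\|f\|_F^2 .
\]

\emph{Conclusion.}
The vector $f|_D\oplus0$ lies in the closed span of the $\phi_k$, and its
distance from $\iota f$ is $K^{-s}\|f\|_F$. By the reduction to $F$ made at the
start, every $u$ in the unit ball of $H^s(D)$ satisfies
\[
\|u\|^2-\sum_{\lambda_k\le\Lambda}|\ip{u}{(\phi_k)_D}|^2\lesssim K^{-2s}.
\]
By \eqref{eq:count}, the sum has $\mathcal{O}(K^{2+15\delta})$ terms. The
functions $(\phi_k)_D$ have Gram matrix at most $I$. Lemma~\ref{lem:orth} gives
$e_N(s,D_*)\lesssim N^{-s/(2+15\delta)}$, and $\delta$ is arbitrarily small.
\end{proof}

\begin{remark}[Real eigenfunctions]
On real functions, the real and imaginary parts of the $(\phi_k)_D$ give the same
sum of squared inner products as the $(\phi_k)_D$ themselves. The proof of
Lemma~\ref{lem:orth} works over $\R$. So Theorem~\ref{thm:rough} also holds for
real eigensystems.
\end{remark}

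\section{Consequences for Operator Learning}\label{sec:operators}
Let $\mathcal{G}:H^s(D)\to H^{s'}(D')$, with $D'\subset\R^{d'}$, and measure the
error in $H^t(D')$, where $0\le t<s'$. \citet{hao2026} uses
$M=\mathcal{O}(\varepsilon^{-d'/(s'-t)})$ orthonormal eigenfunctions in the
decoder of \eqref{eq:model}.

\begin{corollary}[Limits of eigenfunction decoders]\label{cor:operators}
Let $\psi_1,\dots,\psi_M$ be an eigensystem on $D'$, with span $V$.
\begin{enumerate}
\item[(a)] If $\partial D'$ is smooth near some point, there are a fixed linear
operator $\mathcal{G}$ of rank two, bounded from $L^2(D)$ to every $H^{s'}(D')$,
and a fixed compact set $\mathcal{K}\subset H^s(D)$, such that every model
\eqref{eq:model} satisfies
\[
\sup_{f\in\mathcal{K}}\|\mathcal{G}(f)-\mathcal{G}_\theta(f)\|_{H^t(D')}
\ge cM^{-3/2}.
\]
\item[(b)] On any bounded Lipschitz domain $D'$,
\[
\sup_{\|v\|_{H^{s'}}\le1}\dist_{H^t}(v,V)\gtrsim e_M(s',D')^{1-t/s'} .
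\]
If $\partial D'$ is $C^{1,\alpha}$ near some point and $s'>3d'/2$, the left side
is therefore not $\mathcal{O}(M^{-(s'-t)/d'})$ for any choice of eigensystems.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take smooth $L^2(D)$-orthonormal functions $u_0,u_1$, and take $f_0,f_1$
from Theorem~\ref{thm:lower}(a) on $D'$. Put $\mathcal{K}=\{u_0,u_1\}$ and
$\mathcal{G}f=\ip{f}{u_0}f_0+\ip{f}{u_1}f_1$. Then $\mathcal{G}u_i=f_i$, while
$\mathcal{G}_\theta$ takes values in $V$.

For (b), let $\varepsilon_t$ denote the left side, and let $\varepsilon_0\le1$ be
the same quantity for $t=0$. Each $v$ in the unit ball differs from an element of
$V$ by some $r$ with $\|r\|_{H^t}\le\varepsilon_t$. For $k\ge1$, Sobolev
extension and Fourier truncation split $r=r'+r''$, with
$\|r'\|_{L^2}\lesssim k^{-t}\varepsilon_t$ and
$\|r''\|_{H^{s'}}\lesssim k^{s'-t}\varepsilon_t$. Approximating $r''$ from $V$
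gives
\[
\varepsilon_0\lesssim\varepsilon_t\big(k^{-t}+\varepsilon_0k^{s'-t}\big).
\]
Take $k=\varepsilon_0^{-1/s'}$ to get
$\varepsilon_t\gtrsim\varepsilon_0^{1-t/s'}$. The last claim follows from
Theorem~\ref{thm:lower}, using part (a) when $d'=1$.
\end{proof}

For large $s'$, the operator in (a) satisfies every hypothesis of
\citet[Theorem 3]{hao2026}. Yet with an eigensystem as decoder it requires
$M\gtrsim\varepsilon^{-2/3}$ output coordinates. When $s>3d/2$, this alone
exceeds the total budget $\mathcal{O}(\varepsilon^{-d/s})$ stated there.

\begin{remark}[Scope of the barrier]
The obstruction concerns expansions, and hence decoders. It does not mean that
eigenfunction coefficients lose information. If $f$ is orthogonal to the first
$N$ Neumann eigenfunctions, then
\[
\|f\|\lesssim N^{-1/d}\|f\|_{H^1}
\lesssim N^{-1/d}\|f\|^{1-1/s}\|f\|_{H^s}^{1/s},
\]
so $\|f\|\lesssim N^{-s/d}\|f\|_{H^s}$. The encoder can thus be repaired by
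replacing $P_N$ with a better reconstruction. Periodic problems, including the
Burgers experiments of \citet{hao2026}, have no boundary and are not affected.
\end{remark}

\section{Conclusions}
The estimate \eqref{eq:claim} can be achieved on the ball for $s<3d/2$. For
$s>3d/2$ it fails on every domain whose boundary is $C^{1,\alpha}$ somewhere,
under every boundary condition and every selection of eigenfunctions. On smooth
and polyhedral domains the exponent never exceeds $3/2$. These limits depend on
the regularity of the boundary. The optimal exponent is $\min\{s/2,3/2\}$ on the
disc, but it is $s/2$ on the $C^1$ perturbations $D_*$, however small they are.

\section{Discussion and Future Work}
Three questions remain. First, the eigensystems in Theorem~\ref{thm:rough} depend
on $N$. Each extends to an orthonormal eigenbasis, but we have not produced a
single basis that works for all $N$, and we have not removed the factor
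$N^{o(1)}$.

Second, the construction uses a conformal map and is confined to the plane. We
expect an analogue in every dimension $d\ge2$. We also do not know whether the
exponent in Theorem~\ref{thm:lower}(b) is attained by some $C^{1,\alpha}$ domain
when $s>3d/2$.

Finally, Theorem~\ref{thm:rough} is an existence result. It allows negative
eigenvalues and uses very thin boundary layers, and we do not propose it as a
numerical method. For practical decoders, Theorem~\ref{thm:lower} shows that high
order on a regular domain requires giving up either orthogonality or the
eigenvalue equation. It would be useful to know the exact trade-off between the
rate and the condition number of a nonorthogonal family of eigenfunctions.

\begin{thebibliography}{99}

\bibitem[Adcock(2010)]{adcock2010}
B.~Adcock.
\newblock Multivariate modified Fourier series and application to boundary value
problems.
\newblock \emph{Numerische Mathematik}, 115, 2010.

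\bibitem[Adcock and Huybrechs(2019)]{adcock2019}
B.~Adcock and D.~Huybrechs.
\newblock Frames and numerical approximation.
\newblock \emph{SIAM Review}, 61, 2019.

\bibitem[Aflalo et~al.(2015)]{aflalo2015}
Y.~Aflalo, H.~Brezis, and R.~Kimmel.
\newblock On the optimality of shape and data representation in the spectral
domain.
\newblock \emph{SIAM Journal on Imaging Sciences}, 8, 2015. arXiv:1409.4349.

\bibitem[Akhiezer(1965)]{akhiezer1965}
N.~I. Akhiezer.
\newblock \emph{The Classical Moment Problem}.
\newblock Oliver and Boyd, 1965.

\bibitem[Akhiezer and Glazman(1993)]{akhiezer1993}
N.~I. Akhiezer and I.~M. Glazman.
\newblock \emph{Theory of Linear Operators in Hilbert Space}.
\newblock Dover, 1993.

\bibitem[Chen et~al.(2023)]{chen2023}
G.~Chen et~al.
\newblock Learning neural operators on Riemannian manifolds.
\newblock arXiv:2302.08166, 2023.

\bibitem[Fujiwara(1967)]{fujiwara1967}
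D.~Fujiwara.
\newblock Concrete characterization of the domains of fractional powers of some
elliptic differential operators of the second order.
\newblock \emph{Proceedings of the Japan Academy}, 43, 1967.

\bibitem[Hao(2026)]{hao2026}
N.~Hao.
\newblock Quantitative Sobolev approximation bounds for neural operators with
empirical validation on Burgers' equation.
\newblock arXiv:2605.08170, 2026.

\bibitem[Iserles and N{\o}rsett(2008)]{iserles2008}
A.~Iserles and S.~P. N{\o}rsett.
\newblock From high oscillation to rapid approximation I: modified Fourier
expansions.
\newblock \emph{IMA Journal of Numerical Analysis}, 28, 2008.

\bibitem[Lanthaler et~al.(2022)]{lanthaler2022}
S.~Lanthaler, S.~Mishra, and G.~E. Karniadakis.
\newblock Error estimates for DeepONets: a deep learning framework in infinite
dimensions.
\newblock \emph{Transactions of Mathematics and Its Applications}, 6, 2022.
arXiv:2102.09618.

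\bibitem[Lanthaler and Stuart(2026)]{lanthaler2026}
S.~Lanthaler and A.~M. Stuart.
\newblock The parametric complexity of operator learning.
\newblock \emph{IMA Journal of Numerical Analysis}, 46:647--712, 2026.

\bibitem[Parolin et~al.(2023)]{parolin2023}
E.~Parolin, D.~Huybrechs, and A.~Moiola.
\newblock Stable approximation of Helmholtz solutions in the disk by evanescent
plane waves.
\newblock \emph{ESAIM: Mathematical Modelling and Numerical Analysis}, 57, 2023.

\bibitem[Steinerberger and Venkatraman(2023)]{steinerberger2023}
S.~Steinerberger and R.~Venkatraman.
\newblock Dirichlet eigenfunctions with nonzero mean value.
\newblock arXiv preprint, 2023.

\end{thebibliography}

\end{document}
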